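\documentclass[10pt]{article}
\usepackage{enumerate,amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\set}[1]{\mathcal{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\bf Abstract Storage Devices in Bulk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An abstract storage device (ASD) is a memory that can be read once, in one of
several ways. K\"onig, Maurer and Tessaro introduced this model together with
numerical invariants, among them the state complexity $\sigma$ and the
capacity $C$, which give necessary conditions for one device to implement
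another. For a single copy these conditions are far from sufficient.

We study devices \emph{in bulk}: many copies hold independent states and are
all read by the same operation. For all finite devices $D$ and $E$, with $E$
non-trivial, and for every $k$, we show that asymptotically
$(\sigma(D)+(k-1)C(D))/f_k(E)$ copies of $E$ per copy of $D$ implement $D$ in
bulk without error. Here $f_k(E)$ is the capacity of $E$ under $k$ reads. The
bound does not depend on the number or the structure of the read operations of
$D$. It matches the necessary conditions within a factor $2$ whenever $D$ or
$E$ belongs to a class containing all projective and all binary linear devices
$P_k$ and $L_k$, and this factor is best possible.

For a random-access memory that is read non-adaptively, we determine the
worst-case trade-off. Storing $s$ bits and reading $t\le s$ bits per copy
suffices in bulk if $C/t+(\sigma-C)/s\le1$. In the limit of large devices this
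condition is also necessary in the worst case, even for non-linear encodings.
Finally, for $\F_2$-linear devices with a bounded number of read operations, we
prove a similar upper bound when every copy is read by its own operation.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

An abstract storage device consists of a set of states and a family of
partitions of this set. A writer selects a state. Later, a reader selects one
partition and learns the block containing the state. The model is due to
K\"onig, Maurer and Tessaro~\cite{KMT}, and its central question is when one
device can be implemented by another. They show that this question is
$\mathcal{NP}$-complete. They also give necessary conditions, which compare
the amounts of information that one or several reads can reveal.

Such conditions ignore \emph{which} information is revealed, so there is little
reason to expect a converse. Consider a table of $n$ records $x_1,\dots,x_n$ of
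$a$ bits each, and $K$ arbitrary functions $g_1,\dots,g_K$ with $b$-bit
outputs. The reader will ask for one derived column
$g_q(x_1),\dots,g_q(x_n)$. Counting shows only that, in general, $a$ bits per
record must be stored and $b$ bits per record must be read. Each bound is easy
to meet separately. One can store the records and read all of them, or one can
store all $K$ columns and read one. For a single record and generic functions,
the two bounds cannot be approached together
(Proposition~\ref{prop:single}).

We show that, with enough records, both can be met within a factor $2$ at the
same time. Storing $2a$ bits and reading $2b$ bits per record suffices, whatever
the functions are and however large $K$ is. Moreover, the memory can be replaced
by an arbitrary non-trivial ASD, and its usefulness for this task is measured
by an invariant from~\cite{KMT}.

Trade-offs between storage and access have been considered in several areas.
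Nayak, Ramaswamy and Rose~\cite{NRR} posed the problem for correlated sources
and related it to Gray--Wyner networks. For linear functions of one record over
a finite field, linear schemes correspond to covering codes; see Ramkumar,
Raviv and Tamo~\cite{RRT} and Li and Wootters~\cite{LW}, who study real-valued
analogues. In that setting, reading an arbitrary parity of an $a$-bit record
from $2a$ stored bits takes $\Omega(a)$ accesses, whereas two accesses per
record suffice in bulk. Savings of this kind are known as \emph{mass
production} in circuit complexity~\cite{Uhl}. For static data structures,
P\u{a}tra\c{s}cu and Thorup~\cite{PT} proved a direct-sum property of lower
bounds obtained by the richness method.

Our encodings adapt patterns that were invented for other purposes: zigzag
codes~\cite{TWB,CHL}, coded caching~\cite{MN}, and the array codes of Ye and
Barg~\cite{YB}. In those schemes, a receiver cancels unwanted terms by knowing
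the same part of each of the other files, and the size of this knowledge grows
with the number of files. The observation behind our upper bounds is that, if
the files are the derived columns, then the same part of the \emph{records}
supplies all this knowledge at a cost independent of $K$.

\subsection{Contributions and Outline of This Paper}

All devices are finite, and all reductions are error-free and non-adaptive, as
in~\cite{KMT}. Section~\ref{sec:bulk} defines the \emph{bulk cost} $B(D,E)$.
This is the asymptotic number of copies of $E$ needed per copy of $D$ when all
copies of $D$ are read by the same operation. The conditions of~\cite{KMT} give
$B(D,E)\ge\max_k f_k(D)/f_k(E)$, where $f_k$ is the capacity under $k$ reads.

The main upper bound is proved in Section~\ref{sec:upper}. For all $D$, all
non-trivial $E$, and all $k$,
\[
  B(D,E)\le\frac{\sigma(D)+(k-1)\,C(D)}{f_k(E)}.
\]
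The lower bound is therefore correct within a factor $2$ if $D$ or $E$ attains
equality in the inequality $\sigma\le i\cdot C$ of~\cite{KMT}, where $i$ is the
perfectness index. It is correct within a logarithmic factor if $D$ is
$\F_2$-linear. As a by-product, we obtain a linear-space data structure for
multiplying an $N\times N$ matrix over $\F_2$ by a vector with $o(N^2)$ bit
probes.

Section~\ref{sec:lower} contains a matching lower bound against arbitrary
encodings. It shows that the displayed inequality is asymptotically an equality
when $D$ is a large full linear device and $E=P_k$. It also shows that the
worst-case trade-off for random-access memory is exactly
$C/t+(\sigma-C)/s\le1$ in the limit of large devices.

Section~\ref{sec:products} turns to direct products, in which every copy is
read by its own operation. For $\F_2$-linear $D$ with at most $K$ read
operations, the cost per copy is at most $2(\sigma(D)+kC(D))/f_k(E)$ plus a
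term depending only on $K$, $k$ and $E$. We do not know whether this extends
to non-linear devices.

These results concern rates. The number of copies used by our constructions is
at least exponential in the number of read operations. The required
definitions are collected in Section~\ref{sec:prelim}.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $H$ is Shannon entropy. We use
Shearer's inequality~\cite{CGFS}: if every index in $[k]$ lies in exactly $r$ of
the sets $\set I_1,\dots,\set I_v$, then
$\sum_jH((Z_q)_{q\in\set I_j})\ge rH(Z_1,\dots,Z_k)$.

The following notions are from~\cite{KMT}. An \emph{ASD} $D$ is a finite set of
states with a non-empty family of partitions, which we call \emph{reads}. We
often specify a read by a function whose fibers are its blocks. The device is
\emph{non-trivial} if some read has at least two blocks. We write $D\le E$ if
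there are maps $\phi$, from states of $D$ to states of $E$, and $\alpha$, from
reads of $D$ to reads of $E$, such that for every read $\pi$ the outcome of
$\alpha(\pi)$ on $\phi(x)$ determines the outcome of $\pi$ on $x$. If also
$E\le D$, we write $D\equiv E$. In the \emph{direct product} $D\times E$, a
state is a pair of states and a read is a pair of reads. The $n$-fold product
of $D$ is $D^n$. The device $D^{(k)}$ has the states of $D$, and its reads are
the common refinements of $k$ reads of $D$. Reducibility is preserved by
direct products and by $D\mapsto D^{(k)}$.

Merging states that no read distinguishes gives an equivalent device, and we
assume throughout that this has been done. The \emph{state complexity}
$\sigma(D)$ is then the logarithm of the number of states. The \emph{capacity}
$C(D)$ is the logarithm of the largest number of blocks of a read. It is
monotone under reductions and additive under direct products. The
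\emph{perfectness index} $i(D)$ is the least number of reads that together
determine the state. One always has $\sigma(D)\le i(D)C(D)$, and we call a
non-trivial device \emph{tight} if equality holds.

We need three families of devices.

\paragraph{Projective devices.} The device $P_k$ stores $k$ bits, any one of
which can be read. It is tight.

\paragraph{Linear devices.} We call a device \emph{$\F_2$-linear} if its states
form a vector space over $\F_2$ and its reads are given by linear maps. The
\emph{full linear device} $L_{a,b}$ has state space $\F_2^a$ and a read for every
linear map to $\F_2^b$. We write $L_a=L_{a,1}$. The device $L_{a,b}$ is tight
whenever $b$ divides $a$.

\paragraph{Random-access memory.} The device $M_{N,T}$ stores $N$ bits, and any
set of at most $T$ positions can be read. Thus $P_k^m\le M_{km,m}$. A reduction
to $M_{N,T}$ is a static data structure with $N$ bits of space and $T$
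non-adaptive bit probes.

\section{Devices in Bulk}
\label{sec:bulk}

\subsection{Definition}

\begin{definition}
The \emph{diagonal power} $D^{[n]}$ has the states of $D^n$, and its reads are
the products $\pi\times\dots\times\pi$, where $\pi$ is a read of $D$.
\end{definition}

The table of the introduction is a diagonal power. The following facts are
immediate from the definitions: $D\le E$ implies $D^{[n]}\le E^{[n]}$, and
\begin{gather*}
  (D\times E)^{[n]}\equiv D^{[n]}\times E^{[n]},\qquad
  (D^{[n]})^{[w]}\equiv D^{[nw]},\\
  D^{[n+n']}\le D^{[n]}\times D^{[n']}.
\end{gather*}

\begin{definition}
For a non-trivial ASD $E$, the \emph{bulk cost} and the \emph{direct product
cost} of $D$ in terms of $E$ are
\[
  B(D,E)=\inf\{m/n\mid D^{[n]}\le E^m\},\qquad
  R(D,E)=\inf\{m/n\mid D^n\le E^m\}.
\]
\end{definition}

A non-trivial device stores one bit reliably, so both costs are finite, and
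$B(D,E)\le R(D,E)$. In both cases the least admissible $m$ is subadditive in
$n$, so the infimum is also the limit as $n\to\infty$. Furthermore,
$B(D\times D',E)\le B(D,E)+B(D',E)$.

\subsection{Necessary Conditions}

Let $f_k(D)=C(D^{(k)})$. Then $f_1(D)=C(D)$ and
$f_k(D)\le\min\{kC(D),\sigma(D)\}$, and $f_k(D)=\sigma(D)$ for $k\ge i(D)$. The
function $f_k$ is monotone under reductions and additive under direct products,
and $f_k(D^{[n]})=nf_k(D)$. Consequently,
\begin{equation}
  \label{eq:necessary}
  B(D,E)\ge\Lambda(D,E):=\max_{k\ge1}\frac{f_k(D)}{f_k(E)}.
\end{equation}
For one copy of $D$, this bound can be very weak.

\begin{proposition}
\label{prop:single}
For every $a\ge8$ there is an ASD $D$ with $\sigma(D)\le a$, $C(D)\le1$ and at
most $4a^2$ reads such that $\Lambda(D,P_a)\le1$, but $D\nleq P_a^{a-1}$.
\end{proposition}

\begin{proof}
Let $K=4a^2$. Each of the $2^{K2^a}$ tuples of $K$ Boolean functions on
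$\{0,1\}^a$ defines a device $D$ with $f_k(D)\le\min\{k,a\}=f_k(P_a)$. If
$D\le P_a^{a-1}$, the tuple is determined by the map $\phi$ together with a read
of $P_a^{a-1}$ and a decoding function for each of the $K$ functions. The
logarithm of the number of such descriptions is
\[
  a(a-1)2^a+K\bigl((a-1)\log a+2^{a-1}\bigr)<a^22^a+\tfrac34K2^a=K2^a.
\]
Hence some tuple has no such description.
\end{proof}

\section{A Universal Reduction}
\label{sec:upper}

This section is devoted to the following theorem and its consequences.

\begin{theorem}
\label{thm:upper}
For every ASD $D$, every non-trivial ASD $E$, and every integer $k\ge1$,
\[
  B(D,E)\le\frac{\sigma(D)+(k-1)\,C(D)}{f_k(E)}.
\]
\end{theorem}

For example, the device of Proposition~\ref{prop:single} requires $a$ copies of
$P_a$ on its own, but fewer than two per copy in bulk.

\subsection{Proof of the Theorem}

The reduction passes through the projective device. The first step uses the
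parity pattern of zigzag codes~\cite{TWB,CHL}.

\begin{lemma}
\label{lem:zigzag}
Suppose that the states of $D$ are $a$-bit strings and that its reads are given
by functions $g_1,\dots,g_K$ with values in $\F_2^b$. Then, for every $k\ge1$,
\[
  D^{[n]}\le P_k^m,\qquad\text{where } n=k^K \text{ and }
  m=\frac nk\bigl(a+(k-1)b\bigr).
\]
\end{lemma}

\begin{proof}
Index the copies by $z\in\Z_k^K$, and let $e_1,\dots,e_K$ be the unit vectors.
Given the states $x_z$, the writer computes
\[
  p_{z,j}=\sum_{q=1}^Kg_q(x_{z+je_q})\in\F_2^b\qquad(j=1,\dots,k-1)
\]
and forms the strings $y_z=(x_z,p_{z,1},\dots,p_{z,k-1})$, each of length
$a+(k-1)b$.

Fix $q$. We claim that the strings $y_z$ with $z_q=0$ determine the value of
$g_q$ on every copy. Let $z_q=0$. The value $g_q(x_z)$ is known because $x_z$
is. For $q'\ne q$, the $q$-th coordinate of $z+je_{q'}$ is also zero, so
$x_{z+je_{q'}}$ is known. The reader can therefore compute all terms of
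$p_{z,j}$ except $g_q(x_{z+je_q})$, and obtains this term by subtraction. Every
index has the form $z+je_q$ with $z_q=0$ and $0\le j<k$, which proves the claim.

The subgroup generated by $(1,\dots,1)$ has $n/k$ cosets of size $k$. For every
$q$, each coset contains exactly one $z$ with $z_q=0$. For each coset and each
bit position, store the $k$ corresponding bits of the strings $y_z$ in one copy
of $P_k$. One read of each of these $m$ devices then supplies the strings
required for $g_q$.
\end{proof}

The second step gives the exact bulk cost of a projective device.

\begin{lemma}
\label{lem:projective}
For every non-trivial ASD $E$ and every $k\ge1$, we have $B(P_k,E)=k/f_k(E)$.
\end{lemma}

This is a zero-error form of the coding theorem for deterministic broadcast
channels~\cite{Mar,Pin}. A full proof is in Appendix~\ref{app:projective}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
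Apply Lemma~\ref{lem:zigzag} to $D^{[w]}$, with $a=\lceil w\sigma(D)\rceil$ and
$b=\lceil wC(D)\rceil$. This gives $D^{[wn]}\le P_k^m$, and hence
$D^{[wnv]}\le(P_k^{[v]})^m$ for every $v$. Letting $v\to\infty$ and using
Lemma~\ref{lem:projective},
\[
  B(D,E)\le\frac{m}{wn}\,B(P_k,E)=\frac{a+(k-1)b}{w\,f_k(E)}.
\]
The theorem follows as $w\to\infty$.
\end{proof}

\subsection{Sufficient Conditions for Reducibility}

Theorem~\ref{thm:upper} yields a converse to~\eqref{eq:necessary} in two cases.

\begin{corollary}
\label{cor:converse}
Let $D$ and $E$ be non-trivial ASD's.
\begin{enumerate}[(i)]
\item If $D$ or $E$ is tight, then $B(D,E)\le2\Lambda(D,E)$.
\item If $D$ is $\F_2$-linear, then
  $B(D,E)\le\bigl(1+3\lceil\log\sigma(D)\rceil\bigr)\Lambda(D,E)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), suppose first that $D$ is tight, and take $k=i(D)$. The numerator in
Theorem~\ref{thm:upper} is then at most $2\sigma(D)=2f_k(D)$. If $E$ is tight,
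take $k=i(E)$. Then $f_k(E)=\sigma(E)=kC(E)$, so
$B(D,E)\le\sigma(D)/\sigma(E)+C(D)/C(E)$. Both terms are at most $\Lambda(D,E)$.

For (ii), let $U_q$ be the space of linear forms revealed by the $q$-th read.
Put $W_0=0$ and $W_l=W_{l-1}+U_{q_l}$, where $q_l$ is chosen to maximize the
dimension. Then $\dim W_l\le f_l(D)$, and $W_l$ contains all linear forms once
$l\ge\sigma(D)$. The increments $\dim W_l-\dim W_{l-1}$ are non-increasing.
Hence, for all $q$ and all $l\ge1$,
\[
  \dim U_q-\dim(U_q\cap W_l)\le\dim W_{l+1}-\dim W_l\le f_l(D)/l.
\]

Let $J=\lceil\log\sigma(D)\rceil$. Let $D_0$ store and reveal the values of the
forms in $W_1$. For $l=1,2,4,\dots,2^{J-1}$, let $D_l$ store the values of the
forms in $W_{2l}$, and let its $q$-th read reveal a complement of $U_q\cap W_l$
in $U_q\cap W_{2l}$. Then $D$ reduces to the direct product of these $J+1$
devices. Theorem~\ref{thm:upper} with $k=1$ gives $B(D_0,E)\le f_1(D)/f_1(E)$.
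Since $\sigma(D_l)\le f_{2l}(D)\le2f_l(D)$ and $C(D_l)\le f_l(D)/l$, the theorem
with $k=l$ gives $B(D_l,E)\le3f_l(D)/f_l(E)$. Summing proves (ii).
\end{proof}

Diagonal powers also occur inside a single instance of a familiar problem.

\begin{corollary}
An $N\times N$ matrix $A$ over $\F_2$ can be stored in $(2+o(1))N^2$ bits so
that, for every vector $v$, the product $Av$ is determined by
$O(N^2/\log\log N)$ stored bits whose positions depend only on $v$.
\end{corollary}

\begin{proof}
Let $r=\lfloor\frac12\log\log N\rfloor$ and $n=r^{2^r}=o(N)$. Pad $A$ with zeros
and cut it into $(1+o(1))N^2/(nr)$ tiles with $n$ rows and $r$ columns. Each tile
is a state of $L_r^{[n]}$, and one read of each tile determines $Av$. By
Lemma~\ref{lem:zigzag}, with $a=k=r$, $b=1$ and $K=2^r$, a tile requires fewer
than $2nr$ stored bits and fewer than $2n$ probes.
\end{proof}

By comparison, tabulating sums of columns saves only a constant factor in bit
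probes when the space is linear. Much larger savings are known over the Boolean
semiring~\cite{LaW,CKL}, but those data structures do not apply over $\F_2$.

\section{Optimality and the Storage--Access Trade-off}
\label{sec:lower}

We now show that the term $(k-1)C(D)$ in Theorem~\ref{thm:upper} is needed, and
we determine what random-access memory can do in the worst case.

\begin{definition}
A pair $(s,t)$ is \emph{achievable for $D$} if, for every $\varepsilon>0$ and all
large $n$, we have $D^{[n]}\le M_{N,T}$ for some $N\le(s+\varepsilon)n$ and
$T\le(t+\varepsilon)n$.
\end{definition}

\begin{theorem}
\label{thm:tradeoff}
Let $0<C<\sigma$ and $0<t\le s$ be real numbers. The following are equivalent.
\begin{enumerate}[(i)]
\item For every $\lambda>0$, the pair $(\lambda s,\lambda t)$ is achievable for
  every ASD $D$ with $\sigma(D)\le\lambda\sigma$ and $C(D)\le\lambda C$.
\item $\displaystyle\frac Ct+\frac{\sigma-C}{s}\le1$.
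\end{enumerate}
\end{theorem}

For instance, (ii) holds for $s=2\sigma$ and $t=2C$. For $C=1$, the boundary is
$t=s/(s-\sigma+1)$. This is the formula for the repair bandwidth of
minimum-storage regenerating codes~\cite{DGWWR}. The cut-set proof of that bound
assumes that any $\sigma$ nodes determine the data. Here nothing is assumed about
the stored bits, and a different argument is required.

\subsection{Sufficiency}

We use the subset pattern of Maddah-Ali and Niesen~\cite{MN}. Assume (ii). As
the condition is invariant under scaling, we may take $\lambda=1$. With
$\gamma=t/s$, it gives
\begin{equation}
  \label{eq:rates}
  \gamma\sigma+(1-\gamma)C\le t,\qquad\sigma+\frac{1-\gamma}{\gamma}\,C\le s.
\end{equation}
Describe the states of $D^{[w]}$ by $a=\lceil w\sigma\rceil$ bits, and its reads
by functions $g_1,\dots,g_K$ with values in $\F_2^b$, where $b=\lceil wC\rceil$.
By repeating functions, $K$ can be made arbitrarily large. Let
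$h=\lceil\gamma K\rceil$, and take one copy of $D^{[w]}$, with state $x_{\set A}$,
for each $h$-element set $\set A\subseteq[K]$. The writer stores all these
states and, for each $(h+1)$-element set $\set B\subseteq[K]$, the sum
\[
  p_{\set B}=\sum_{q\in\set B}g_q(x_{\set B\setminus\{q\}}).
\]

For the $q$-th read, the reader retrieves every $x_{\set A}$ and every
$p_{\set B}$ whose index contains $q$. If $q\notin\set A$, then $g_q(x_{\set A})$
is the only term of $p_{\set A\cup\{q\}}$ whose argument has not been retrieved,
so it can be recovered.

Per copy of $D^{[w]}$, this scheme stores $a+b(K-h)/(h+1)$ bits and reads
$ah/K+b(1-h/K)$ bits. After division by $w$, these numbers tend to the left-hand
sides in~\eqref{eq:rates} as $w,K\to\infty$. Any large number of copies is
handled by splitting it into blocks and padding the last one. This proves that
(ii) implies (i).

\subsection{Necessity}

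The hardest devices turn out to be the full linear ones. The following lemma
holds for arbitrary encodings and for every number of copies.

\begin{lemma}
\label{lem:lower}
Let $1\le b<a$ and $\kappa=b/(a-b)$. If $L_{a,b}^{[n]}\le M_{N,T}$, then for
every integer $c\ge1$,
\[
  \frac{NT}{T+\kappa N}\ge n(a-b-c)-2^{-c/2}\Bigl(n+\frac N\kappa\Bigr).
\]
\end{lemma}

The idea is to locate, among the stored bits, the information that is
\emph{not} part of the requested answer. Its location is almost independent of
the request, so the reader cannot avoid retrieving a share of it. This
independence comes from a standard expansion property of random subspaces,
which we prove in the following form in Appendix~\ref{app:expansion}.

\begin{lemma}
\label{lem:expansion}
Let $F$ be a uniformly random $(b+c)\times a$ matrix over $\F_2$, and let $A$ be
an independent, uniformly random $b\times(b+c)$ matrix of rank $b$. If
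$h:\F_2^{b\times a}\to[0,1]$ has mean $\gamma$, then
$\Ex_F\,\bigl|\Ex_Ah(AF)-\gamma\bigr|\le2^{-c/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $X$ be a uniformly random $a\times n$ matrix, whose columns are the states
of the $n$ copies, and let $Y=(Y_1,\dots,Y_N)$ be its encoding. For every
$b\times a$ matrix $G$ there is a set $\set S_G\subseteq[N]$ of size at most $T$
such that $Y_{\set S_G}$ determines $GX$. In particular, $Y$ determines $X$.

Let $F$ and $A$ be as in Lemma~\ref{lem:expansion} and independent of $X$. Put
$G=AF$, which is a uniformly random $b\times a$ matrix. All entropies below are
taken over $X$ with the other matrices fixed, and $\Ex$ averages over these
matrices. Let $\gamma_j=\Pr[j\in\set S_G]$, and number the stored bits so that
\[
  \gamma_1\ge\gamma_2\ge\dots\ge\gamma_N.
\]
Note that $\sum_j\gamma_j\le T$. For any matrix $Q$ with $a$ columns, put
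$\eta_j(Q)=H(Y_j\mid Y_{<j},QX)\in[0,1]$, and let $d_j=\Ex\,\eta_j(F)$. By the
chain rule,
\[
  u_\ell:=\sum_{j>\ell}d_j=\Ex\,H(X\mid Y_{\le\ell},FX),
  \qquad\text{so that}\quad u_0\ge n(a-b-c).
\]

\begin{claim}
\label{clm:waste}
For every $j$, we have
$\Ex\bigl[\mathbf 1_{j\in\set S_G}\,\eta_j(G)\bigr]\ge\gamma_jd_j-2^{-c/2}$.
\end{claim}

Indeed, $FX$ determines $GX$, so $\eta_j(G)\ge\eta_j(F)$. The left-hand side is
therefore at least $\Ex_F\bigl[\Pr_A[j\in\set S_{AF}]\,\eta_j(F)\bigr]$. By
Lemma~\ref{lem:expansion}, replacing the probability by $\gamma_j$ changes this
expectation by at most $2^{-c/2}$.

\begin{claim}
\label{clm:answer}
For every $\ell$, we have
$\Ex\,H(GX\mid Y_{\le\ell})\ge\kappa\,(u_\ell-n2^{-c})$.
\end{claim}

To see this, let $r_1,r_2,\dots$ be independent uniform row vectors in $\F_2^a$,
and put $\psi(v)=\Ex\,H(r_1X,\dots,r_vX\mid Y_{\le\ell})$. Since conditioning
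does not increase entropy, the increments of $\psi$ are non-increasing. As
$\psi(0)=0$, it follows that
\[
  \frac{\psi(b)}{b}\ge\frac{\psi(a+c)-\psi(b+c)}{a-b}.
\]
If $F'$ has rows $r_1,\dots,r_{a+c}$, then
\[
  \psi(a+c)-\psi(b+c)=u_\ell-\Ex\,H(X\mid Y_{\le\ell},F'X)
  \ge u_\ell-n\,\Ex\dim\ker F'.
\]
The dimension of $\ker F'$ is at most the number of its non-zero vectors, whose
expectation is less than $2^a\cdot2^{-a-c}=2^{-c}$. This proves the claim.

\medskip
Now fix $\ell\in\{0,\dots,N-1\}$. For every value of $G$, the bits
$Y_{\set S_G}$ determine $GX$, and hence
\begin{align*}
  |\{j\in\set S_G\mid j>\ell\}|
  &\ge H(Y_{\set S_G}\mid Y_{\le\ell})\\
  &=H(GX\mid Y_{\le\ell})+H(Y_{\set S_G}\mid Y_{\le\ell},GX)\\
  &\ge H(GX\mid Y_{\le\ell})+\sum_{j\in\set S_G,\ j>\ell}\eta_j(G).
\end{align*}
In the last step we applied the chain rule and then conditioned each $Y_j$ on
all of $Y_{<j}$. Averaging and using Claims~\ref{clm:waste}
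and~\ref{clm:answer}, we obtain
\begin{equation}
  \label{eq:tail}
  \sum_{j>\ell}\bigl(\gamma_j-(\gamma_j+\kappa)d_j\bigr)\ge-\varepsilon,
  \qquad\text{where }\varepsilon=2^{-c/2}(\kappa n+N).
\end{equation}

Let $w_0=0$ and $w_j=1/(\gamma_j+\kappa)$ for $j\in[N]$. By our numbering of the
bits, $w_0\le w_1\le\dots\le w_N\le1/\kappa$. Multiplying~\eqref{eq:tail} by
$w_{\ell+1}-w_\ell$ and summing over $\ell$ gives
\[
  \sum_{j=1}^N\frac{\gamma_j}{\gamma_j+\kappa}
  \ge u_0-\frac\varepsilon\kappa\ge n(a-b-c)-\frac\varepsilon\kappa.
\]
The function $x\mapsto x/(x+\kappa)$ is concave and increasing, and the mean of
the $\gamma_j$ is at most $T/N$. The left-hand side is therefore at most
$NT/(T+\kappa N)$.
\end{proof}

To complete the proof of Theorem~\ref{thm:tradeoff}, assume (i) and apply it to
$L_{a,b}$, where $a=\lfloor\lambda\sigma\rfloor$, $b=\lfloor\lambda C\rfloor$, and
$\lambda$ is large. The left-hand side in Lemma~\ref{lem:lower} increases with
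$N$ and $T$, and the right-hand side decreases with $N$. Dividing by $n$ and
passing to the limit, we get
\[
  \frac{\lambda st}{t+\kappa s}\ge a-b-c-2^{-c/2}\Bigl(1+\frac{\lambda s}\kappa\Bigr).
\]
Take $c=\lceil\sqrt\lambda\,\rceil$, divide by $\lambda$, and let
$\lambda\to\infty$. Since $\kappa\to C/(\sigma-C)$, this yields
$st\ge(\sigma-C)t+Cs$, which is (ii).

The same lemma shows that Theorem~\ref{thm:upper} is asymptotically exact.

\begin{corollary}
\label{cor:exact}
For all $k\ge1$ and $1\le b<a$,
\[
  \Bigl(1-\frac{2\log(ka^2)+2}{a-b}\Bigr)\frac{a+(k-1)b}{k}
  \le B(L_{a,b},P_k)\le\frac{a+(k-1)b}{k}.
\]
\end{corollary}

\begin{proof}
Let $\beta=B(L_{a,b},P_k)$. The upper bound is Theorem~\ref{thm:upper}, and it
implies $\beta\le a$. Since $P_k^m\le M_{km,m}$, Lemma~\ref{lem:lower} gives
\[
  \frac{k\beta}{1+\kappa k}\ge a-b-c-2^{-c/2}(1+k\beta/\kappa).
\]
We have $1+k\beta/\kappa\le ka^2$. For $c=\lceil2\log(ka^2)\rceil$, the
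right-hand side is thus at least $a-b-2\log(ka^2)-2$. It remains to note that
$(1+\kappa k)(a-b)=a+(k-1)b$.
\end{proof}

For example, $L_a$ and $P_a$ have the same capacity under every number of reads,
so $\Lambda(L_a,P_a)=1$. Nevertheless,
\[
  B(L_a,P_a)=2-O\Bigl(\frac{\log a}{a}\Bigr).
\]
Hence the factor $2$ in Corollary~\ref{cor:converse}(i) cannot be lowered, even
if both devices are tight.

\section{Direct Products of Linear Devices}
\label{sec:products}

In the direct product $D^n$, the reader may choose a different read for every
copy, and Lemma~\ref{lem:zigzag} does not apply. For $\F_2$-linear devices that
are large compared with their number of reads, this freedom costs little.

\begin{theorem}
\label{thm:product}
For all $K\ge1$, $k\ge2$ and every non-trivial ASD $E$, there is a constant
$\Delta=\Delta(K,k,E)$ such that every $\F_2$-linear ASD $D$ with at most $K$
reads satisfies
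\[
  R(D,E)\le\frac{2\bigl(\sigma(D)+kC(D)\bigr)}{f_k(E)}+\Delta.
\]
\end{theorem}

The proof converts a direct product into a diagonal power of another device. We
write one row for each copy, in such a way that any list of requests can be
answered from a few sums of rows. Adding rows applies the \emph{same} linear map
to every column, so the columns can be stored in bulk. The use of coefficients
depending on one digit of the index follows Ye and Barg~\cite{YB}.

\begin{lemma}
\label{lem:transpose}
For $K\ge1$ and $k\ge2$, let $n=(k^3+1)^K$ and $r=\lfloor n/k+n/k^2\rfloor$.
There is a constant $b_0=b_0(K,k)$ such that every $\F_2$-linear ASD $D$ with at
most $K$ reads satisfies
\[
  D^n\le L_{n,r}^{[w]},\qquad\text{where }w=\sigma(D)+k\max\{C(D),b_0\}.
\]
\end{lemma}

\begin{proof}
Put $h=k^3+1$. We need a field $\F$ with $2^b$ elements and vectors
$v_{q,j}\in\F^k$, for $q\in[K]$ and $j\in[h]$, with the following property.
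\begin{quote}
For every $z^*\in[h]^K$ and any $k$ distinct pairs $(q,j)$ with $j\ne z^*_q$, the
$k$ differences $v_{q,j}-v_{q,z^*_q}$ are linearly independent.
\end{quote}
Each of these conditions asks that a determinant be non-zero. As a polynomial in
the entries of the vectors, the determinant is non-zero: set every $v_{q,z_q^*}$
to zero, and set the $k$ chosen vectors to the unit vectors. The product of all
these polynomials has degree bounded in terms of $K$ and $k$. Suitable vectors
therefore exist for every $b\ge b_0(K,k)$.

Take $b=\max\{C(D),b_0\}$, and describe the reads of $D$, with repetitions if
necessary, by $\F_2$-linear maps $g_1,\dots,g_K$ into $\F$. Index the copies by
$z\in[h]^K$. Given the states $x_z$, the writer forms the rows
\[
  y_z=\Bigl(x_z,\ \sum_{q=1}^Kg_q(x_z)\,v_{q,z_q}\Bigr)
  \in\F_2^{\sigma(D)}\times\F^k\cong\F_2^w.
\]
The $w$ columns of the resulting $n\times w$ binary matrix form a state of
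$L_{n,r}^{[w]}$.

Suppose that the reader wants $g_{q(z)}(x_z)$ for each $z$. Say that $z$
\emph{points to} $z^*\in[h]^K$ if the two differ in coordinate $q(z)$ and nowhere
else. A \emph{group} is a set $\set G$ of $k$ copies pointing to a common $z^*$.
The first component of $\sum_{z\in\set G}y_z$ is $\bar x=\sum_{z\in\set G}x_z$.
By linearity, its second component is
\[
  \sum_{q=1}^Kg_q(\bar x)\,v_{q,z^*_q}
  +\sum_{z\in\set G}g_{q(z)}(x_z)
   \bigl(v_{q(z),z_{q(z)}}-v_{q(z),z^*_{q(z)}}\bigr).
\]
The reader can compute the first sum from $\bar x$. The pairs $(q(z),z_{q(z)})$
are distinct, because together with $z^*$ they determine $z$. The vectors in the
second sum are thus linearly independent. Hence one sum of rows yields all $k$
values requested from the group.

Form disjoint groups for as long as possible, and let $u$ be the number of
copies left over. Each of them points to $h-1=k^3$ indices, and each of the $n$
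indices is pointed to by at most $k-1$ of them. Thus $u\le(k-1)n/k^3<n/k^2$. The
reader retrieves one sum for each group and the row of each remaining copy.
These are at most $r$ binary combinations of rows, chosen from the requests
alone, so they are supplied by one read of $L_{n,r}^{[w]}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
With $n$ and $r$ as in Lemma~\ref{lem:transpose}, Theorem~\ref{thm:upper} gives
\[
  B(L_{n,r},E)\le\frac{n+(k-1)r}{f_k(E)}\le\frac{(2-k^{-2})\,n}{f_k(E)}
  <\frac{2n}{f_k(E)}.
\]
The bulk cost is a limit. Hence there is a constant $\Delta'$, depending only on
$K$, $k$ and $E$, such that for every $w$ we have $L_{n,r}^{[w]}\le E^m$ for some
$m\le2nw/f_k(E)+\Delta'$. The lemma now proves the theorem with
$\Delta=2kb_0/f_k(E)+\Delta'/n$.
\end{proof}

As an example, consider devices given by $K=k^2$ binary matrices of size
$b\times kb$, where $b\ge\log k$. Suppose that all of them reduce to $P_k^m$ with
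\emph{linear} encoding and decoding maps. Counting encoders, reads and decoders
gives
\[
  km\cdot kb+Km(\log k+b)\ge K\cdot kb^2,
\]
and hence $m\ge kb/3$. On the other hand, all these devices satisfy
$R(D,P_k)\le4b+\Delta$, where $\Delta$ depends only on $k$. Such a bound is
attained by linear maps, since for $E=P_k$ only Lemmas~\ref{lem:transpose}
and~\ref{lem:zigzag} are needed. For large $b$, the saving over separate linear
encodings is a factor $\Omega(k)$. Linear reductions therefore satisfy no
direct-sum theorem, not even up to a constant factor.

Three questions remain open. The first is whether Theorem~\ref{thm:product}
holds without linearity, which we used to compute the unwanted terms from
$\bar x$. The second is how many copies are needed to approach the rates of
Theorem~\ref{thm:upper}. The third is whether a reader who chooses positions
adaptively can improve on the trade-off of Theorem~\ref{thm:tradeoff}.

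\appendix

\section{Proof of Lemma~\ref{lem:projective}}
\label{app:projective}

Let $f=f_k(E)>0$. The bound $B(P_k,E)\ge k/f$ follows
from~\eqref{eq:necessary}. For the other direction, we use random binning with a
second-moment estimate, as in~\cite{EGM}, and then remove the error.

Choose reads $\pi_q$ of $E$, indexed by $q\in\Z_k$, whose common refinement has
$2^f$ blocks. Let $S$ be uniform on a set of representatives of these blocks,
and let $Z_q$ be the outcome of $\pi_q$ on $S$. The variables $Z_q$ have joint
entropy $f$. Take $k$ copies of $E$ whose states are independent and distributed
as $S$, and let the $q$-th read apply $\pi_{q+j}$ to copy $j\in\Z_k$. By
Shearer's inequality, the reads in a set $\set I\subseteq\Z_k$ have joint entropy
\[
  \sum_{j\in\Z_k}H\bigl((Z_{q+j})_{q\in\set I}\bigr)\ge|\set I|\,f.
\]
Repeating this independently $\ell$ times gives a random state of $E^{k\ell}$
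and reads $\rho_q$ of $E^{k\ell}$, for $q\in\Z_k$.

Fix $0<\delta<f/2$. By the weak law of large numbers, the following event has
probability at least $1/2$ for large $\ell$: for every non-empty $\set I$, the
block of the common refinement of $(\rho_q)_{q\in\set I}$ containing the state
has probability at most $2^{-\ell|\set I|(f-\delta)}$. Let $\mu$ be the
distribution of the state conditioned on this event. For independent samples
$y,y'$ from $\mu$, let $\set I(y,y')$ be the set of those $q$ for which $y$ and
$y'$ lie in the same block of $\rho_q$. Then
\[
  \Pr[\set I(y,y')=\set I]\le2\cdot2^{-\ell|\set I|(f-\delta)}
  \qquad\text{for every }\set I\ne\emptyset.
\]

Put $w=\lfloor\ell(f-2\delta)\rfloor$. For each $q$, label every block of
$\rho_q$ by a uniformly random element of $\F_2^w$, all labels being
independent. Let $h(y)\in\F_2^{kw}$ list the labels of the $k$ blocks containing
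$y$. For $u\in\F_2^{kw}$, the random variable $V_u=\mu(h^{-1}(u))$ has mean
$2^{-kw}$, and
\[
  \frac{\Ex V_u^2}{(\Ex V_u)^2}=\Ex_{y,y'}\,2^{w|\set I(y,y')|}
  \le1+2\sum_{\set I\ne\emptyset}2^{-\ell|\set I|\delta}\le2
\]
for large $\ell$. By the Cauchy--Schwarz inequality, $\Pr[V_u>0]\ge1/2$. We can
therefore fix labels for which the range of $h$ contains at least half of
$\F_2^{kw}$.

A given point is missed by $kw+1$ independent random translates of this range
with probability at most $2^{-kw-1}$. By the union bound, there are vectors
$u_0,\dots,u_{kw}$ such that every $u\in\F_2^{kw}$ has the form $h(y)+u_j$. To
store the state $u$ of $P_k^{[w]}$, the writer puts $y$ into $E^{k\ell}$ and the
index $j$ into $\lceil\log(kw+1)\rceil$ further copies of $E$. The outcome of
$\rho_q$ and the index $j$ determine the $q$-th $w$-bit part of $u$. Thus
$P_k^{[w]}\le E^{k\ell+O(\log\ell)}$, and so $B(P_k,E)\le k/(f-2\delta)$. Letting
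$\delta\to0$ completes the proof.

\section{Proof of Lemma~\ref{lem:expansion}}
\label{app:expansion}

Let $\tilde h(F)=\Ex_Ah(AF)$. Expand $h=\sum_S\hat h(S)\chi_S$ in the characters
$\chi_S(G)=(-1)^{\operatorname{tr}(S^{\top}G)}$, where $S\in\F_2^{b\times a}$.
Then $\hat h(0)=\gamma$ and $\chi_S(AF)=\chi_{A^{\top}S}(F)$.

Let $V\subseteq\F_2^a$ have dimension $d\le b$, and let the rows of $Q$ be a basis
of $V$. The matrices with $v$ rows and row space $V$ are exactly the products
$S_0Q$, where $S_0$ is a $v\times d$ matrix of rank $d$. Their number is
$\nu_v(V)=\prod_{j=0}^{d-1}(2^v-2^j)$. Since $A^{\top}$ is a uniformly random
injective linear map, if $S$ has row space $V$, then $A^{\top}S$ is uniform among
the $\nu_{b+c}(V)$ matrices with $b+c$ rows and row space $V$. Parseval's
identity and the Cauchy--Schwarz inequality give
\begin{align*}
  \Ex_F\bigl(\tilde h(F)-\gamma\bigr)^2
  &=\sum_{V}\frac1{\nu_{b+c}(V)}
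    \Bigl(\sum_{\operatorname{row}(S)=V}\hat h(S)\Bigr)^2\\
  &\le\sum_{V}\frac{\nu_b(V)}{\nu_{b+c}(V)}
    \sum_{\operatorname{row}(S)=V}\hat h(S)^2,
\end{align*}
where $V$ ranges over the subspaces of dimension $1,\dots,b$. Each factor
$(2^b-2^j)/(2^{b+c}-2^j)$ is at most $2^{-c}$, and $\sum_S\hat h(S)^2\le1$. The
last expression is therefore at most $2^{-c}$, and hence
$\Ex_F|\tilde h(F)-\gamma|\le2^{-c/2}$.

\begin{thebibliography}{99}

\bibitem{CHL} V.~R. Cadambe, C.~Huang, and J.~Li.
Permutation code: Optimal exact-repair of a single failed node in MDS code based
distributed storage systems. In \emph{Proc.\ IEEE ISIT}, 2011.

\bibitem{CKL} D.~Chakraborty, L.~Kamma, and K.~G. Larsen.
Tight cell probe bounds for succinct Boolean matrix-vector multiplication.
In \emph{Proc.\ STOC}, 2018. arXiv:1711.04467.

\bibitem{CGFS} F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
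\emph{J.\ Combin.\ Theory Ser.\ A}, 43, 1986.

\bibitem{DGWWR} A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and
K.~Ramchandran. Network coding for distributed storage systems.
\emph{IEEE Trans.\ Inform.\ Theory}, 56, 2010.

\bibitem{EGM} A.~El Gamal and E.~C. van der Meulen.
A proof of Marton's coding theorem for the discrete memoryless broadcast
channel. \emph{IEEE Trans.\ Inform.\ Theory}, 27, 1981.

\bibitem{KMT} R.~K\"onig, U.~Maurer, and S.~Tessaro.
Abstract storage devices. In \emph{Proc.\ SOFSEM}, 2009. arXiv:0706.2746.

\bibitem{LaW} K.~G. Larsen and R.~Williams.
Faster online matrix-vector multiplication.
In \emph{Proc.\ SODA}, 2017. arXiv:1605.01695.

\bibitem{LW} C.-F. Li and M.~Wootters.
Improved bounds on access-redundancy tradeoffs in quantized linear computations.
arXiv:2508.00183, 2025.

\bibitem{MN} M.~A. Maddah-Ali and U.~Niesen.
Fundamental limits of caching. \emph{IEEE Trans.\ Inform.\ Theory}, 60, 2014.

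\bibitem{Mar} K.~Marton.
A coding theorem for the discrete memoryless broadcast channel.
\emph{IEEE Trans.\ Inform.\ Theory}, 25, 1979.

\bibitem{NRR} J.~Nayak, S.~Ramaswamy, and K.~Rose.
Correlated source coding for fusion storage and selective retrieval.
In \emph{Proc.\ IEEE ISIT}, 2005.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup.
Higher lower bounds for near-neighbor and further rich problems.
In \emph{Proc.\ FOCS}, 2006.

\bibitem{Pin} M.~S. Pinsker.
Capacity of noiseless broadcast channels.
\emph{Problems Inform.\ Transmission}, 14, 1978.

\bibitem{RRT} V.~Ramkumar, N.~Raviv, and I.~Tamo.
Access-redundancy tradeoffs in quantized linear computations.
arXiv:2305.06101, 2023.

\bibitem{TWB} I.~Tamo, Z.~Wang, and J.~Bruck.
Zigzag codes: MDS array codes with optimal rebuilding.
\emph{IEEE Trans.\ Inform.\ Theory}, 59, 2013.

\bibitem{Uhl} D.~Uhlig.
On the synthesis of self-correcting schemes from functional elements with a
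small number of reliable elements. \emph{Math.\ Notes}, 15, 1974.

\bibitem{YB} M.~Ye and A.~Barg.
Explicit constructions of high-rate MDS array codes with optimal repair
bandwidth. \emph{IEEE Trans.\ Inform.\ Theory}, 63, 2017.

\end{thebibliography}

\end{document}
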